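\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{framed}
\usepackage{hyperref}

\newcommand{\veps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{On the Number of Centers Needed to Match\\ the Optimal $k$-Means Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Delta(X,k)$ be the optimal $k$-means cost of a dataset $X\subseteq\R^d$ with $n$ points, and let $L(X,k,\veps)$ be the least number of centers that bring the cost down to $\veps\cdot\Delta(X,k)$. Bhattacharya, Freund and Jaiswal bounded this quantity and noted that the target cost can be reached efficiently with $O(L(X,k,\veps/c))$ centers, for a constant $c$. We ask what it costs to remove $c$. This leads to a basic question: how many centers does a polynomial-time algorithm need in order to do at least as well as the best $k$ centers? When centers come from a finite list, $O(k\log n)$ are known to suffice. We show that in Euclidean space the answer is exponential in $k$, and that the base is $\sqrt e$. For every $\delta>0$, we reach cost at most $\Delta(X,k)$ in polynomial time with $O(e^{(1/2+\delta)k}\log n)$ centers, in any dimension. Under the randomized Exponential Time Hypothesis, $e^{(1/2-\delta)k}(\log n)^{1/5}$ centers are not enough, throughout the range $2\le k\le 2\log n$. Under the same hypothesis, for any fixed $k$ and $\veps<1$, the number $L(X,k,\veps)$, which is the size of a smallest movement-based coreset, cannot be approximated within a factor $n^{1-\delta}$.
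\end{abstract}

\section{Introduction}\label{sec:intro}

A common response to the hardness of the Euclidean $k$-means problem is to allow the algorithm more than $k$ centers. This paper is about the number of centers at which an efficient algorithm catches up with the optimum. Datasets are multisets, and logarithms are natural unless a base is shown.

\begin{definition}[$k$-Means cost]
For finite $X,C\subseteq\R^d$, put $\Phi(C,X)\equiv\sum_{x\in X}\min_{c\in C}\norm{x-c}^2$. We write $\Delta(X,k)$ for the minimum of $\Phi(C,X)$ over all $C\subseteq\R^d$ with $|C|\le k$.
\end{definition}

Bhattacharya, Freund and Jaiswal \cite{BFJ} measured the decay of this function by the following quantity.

\begin{definition}
For $0<\veps\le1$, let $L(X,k,\veps)\equiv\min\{j:\Delta(X,j)\le\veps\cdot\Delta(X,k)\}$.
\end{definition}

They proved that $L(X,k,\veps)\le O(1/\veps)^{d/2}\cdot k\log n$ for $n$ points in $\R^d$. They also observed that $D^2$-sampling reaches the cost $\veps\cdot\Delta(X,k)$ with $O(L(X,k,\veps/c))$ centers, where $c$ is a universal constant. In high dimension this constant matters a great deal, since $L(X,k,\veps/c)$ can exceed $L(X,k,\veps)$ by a factor exponential in $d$. One would like a guarantee in terms of $L(X,k,\veps)$ itself, and so one would like to reach the cost $\Delta(X,j)$ with not many more than $j$ centers. Our first result gives a number of centers that suffices in every dimension.

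\begin{theorem}[Upper bound for Euclidean $k$-means]\label{thm:upper}
For every $\delta>0$ there is a randomized algorithm with expected running time $\poly(n,d)$ that, given $k$ and a dataset $X\subseteq\R^d$ with $n\ge2$ points, returns $S\subseteq\R^d$ with
\[
\Phi(S,X)\le\Delta(X,k)\qquad\text{and}\qquad |S|=O\left(e^{(1/2+\delta)k}\cdot\log n\right).
\]
The polynomial and the hidden constant depend only on $\delta$.
\end{theorem}

Our main result is that the exponential is necessary, together with its constant $1/2$. We assume the randomized Exponential Time Hypothesis (ETH) \cite{IPZ,DHMTW}: no bounded-error randomized algorithm decides 3-SAT formulas with $N$ clauses in time $2^{o(N)}$.

\begin{theorem}[Lower bound for Euclidean $k$-means]\label{thm:lower}
Assume the randomized ETH. Fix $0<\delta<1/2$ and an integer function $k=k(n)$, computable in time $\poly(n)$, with $2\le k\le2\log n$. Let
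\[
K=\left\lfloor e^{(1/2-\delta)k}\cdot(\log n)^{1/5}\right\rfloor .
\]
No bounded-error randomized polynomial-time algorithm, given a dataset $X$ with $n$ points and a number $B$, distinguishes $\Delta(X,k)\le B$ from $\Delta(X,K)>B$. In particular, no such algorithm finds $K$ centers of cost at most $\Delta(X,k)$.
\end{theorem}

For $k=\lfloor\beta\log n\rfloor$ with $0<\beta\le2$, the two theorems show that the number of centers required is $n^{\beta/2}$, up to an arbitrarily small error in the exponent. Since $\Delta(X,k)$ is non-increasing in $k$, for $k\ge2\log n$ no efficient algorithm improves by a polynomial factor on opening a center at every point. At the other end, no constant number of centers suffices even for $k=2$. We leave open the exact power of $\log n$, and whether the ETH can be replaced by $\mathsf{P}\ne\mathsf{NP}$.

The constant has a short explanation. On data with identity covariance, $k$ centers remove at most $k-1$ units of variance, and some datasets attain this. On high-dimensional Gaussian data, $K$ centers remove about $2\log K$ units. The two amounts meet at $K\approx e^{k/2}$. Theorem~\ref{thm:upper} says that the Gaussian rate can always be achieved efficiently. Theorem~\ref{thm:lower} says that data of the first kind cannot be told apart from data that allow only the Gaussian rate.

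\subsection{Applications and related work}

\subsubsection{Pseudo-approximation}
Reaching the optimal cost with extra centers is called \emph{size approximation}. If the centers must be chosen from an explicit list, as in the metric $k$-median problem, then $O(k\log n)$ centers suffice by a result of Chrobak, Kenyon, Noga and Young \cite{CKNY}. Young \cite{Young} recently improved this to $(1+2\log(n/k))k$. For Euclidean $k$-means, $O(k)$ centers give cost $(1+\zeta)\Delta(X,k)$ in polynomial time for every fixed $\zeta>0$ \cite{MMSW,HT}. Theorem~\ref{thm:lower} shows that these two kinds of guarantee cannot be combined.

Euclidean $k$-means is APX-hard \cite{ACKS}, and recent work gives nearly optimal conditional lower bounds on the time needed for a $(1+\zeta)$-approximation \cite{CKSS,KM}. The closest hardness result we know of is due to Bhattacharya, Goyal and Jaiswal \cite{BGJ}. Under the Unique Games Conjecture they exclude an approximation scheme, and hence a size approximation, with $\beta k$ centers for $\beta<1.28$. Theorem~\ref{thm:lower} excludes exponentially many centers. The relative gap in cost in our instances is $n^{-o(1)}$; by \cite{MMSW,HT} it has to tend to zero.

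\subsubsection{Movement-based coresets}
Following \cite{BFJ}, we use this name for the sets counted by $L$.

\begin{definition}[$(k,\veps)$-movement-based coreset]
Any $S\subseteq\R^d$ with $\Phi(S,X)\le\veps\cdot\Delta(X,k)$ is called a $(k,\veps)$-movement-based coreset of $X$.
\end{definition}

It is shown in \cite{BFJ} that such a set, suitably weighted, is an ordinary $(k,O(\sqrt\veps))$-coreset. Our bounds tell us how close to the minimum size an efficient construction can get.

\begin{theorem}[Smallest movement-based coresets]\label{thm:coreset}
Fix $k\ge1$, a rational $0<\veps<1$, and $0<\delta<1$. Write $L=L(X,k,\veps)$ and $n=|X|$.
\begin{enumerate}
\item Given $X$ and the value $\Delta(X,k)$, which is easy to compute for $k=1$, a $(k,\veps)$-movement-based coreset of size $O(e^{(1/2+\delta)L}\log n)$ can be found in expected polynomial time.
\item Under the randomized ETH, no bounded-error randomized polynomial-time algorithm distinguishes $L\le3\log n$ from $L>n^{1-\delta}$.
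\end{enumerate}
\end{theorem}

So the constant $c$ of \cite{BFJ} cannot be replaced by $1$, by $D^2$-sampling or by any other efficient method, even at the price of a factor $n^{1-\delta}$ in size.

\subsubsection{Sources of the techniques}
The algorithm combines the projection argument of \cite{FSS,CEMMP} with the fan of lines of Har-Peled and Kushal \cite{HK}, as used in \cite{BFJ}. We choose the lines at random, as in Shannon's source coding argument, and use only enough of them to recover the loss caused by the projection.

The lower bound starts from the hardness of finding a rank-one matrix in a subspace, due to Harrow and Montanaro \cite{HM}, who built on \cite{ABDFS}. Barak et al.\ \cite{BBHKSZ} used it to prove hardness for the $2\to4$ norm. Hiding clusters in data that look Gaussian is a familiar idea from statistical query lower bounds \cite{DKS} and from kernel clustering \cite{KN}. Here we need a worst-case reduction that controls moments of order about $k$, in every direction, with the Gaussian constant. We obtain it from the contraction criterion of Nualart and Peccati \cite{NuP} and the Stein kernel method of Nourdin and Peccati \cite{NP}. The power of $\log n$ comes from placing equal cost on geometrically spaced scales, as in the one-dimensional example of \cite{BFJ}.

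\subsubsection*{Organization of the Paper}
Sections~\ref{sec:upper} and~\ref{sec:lower} prove Theorems~\ref{thm:upper} and~\ref{thm:lower}, and Section~\ref{sec:coresets} deduces Theorem~\ref{thm:coreset}. Appendix~\ref{sec:appen} proves the form of the Harrow--Montanaro theorem that we use.

\section{Upper Bound for Euclidean $k$-means}\label{sec:upper}

In this section we count arithmetic operations on real numbers and treat an eigendecomposition as a polynomial-time operation. We first show that it is enough to beat the optimum slightly in $O(k)$ dimensions.

\begin{lemma}[Projection]\label{lem:proj}
Let $k<h<d$, let $H$ be spanned by the top $h$ eigenvectors of $\sum_{x\in X}xx^{\top}$, and let $Y$ be the projection of $X$ on $H$. If $S\subseteq H$ satisfies $\Phi(S,Y)\le(1-\frac{k}{h-k})\cdot\Delta(Y,k)$, then $\Phi(S,X)\le\Delta(X,k)$.
\end{lemma}

\begin{proof}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues. Write the $n\times d$ data matrix as $A_1+A_2$, where the rows of $A_1$ lie in $H$ and those of $A_2$ in $H^\perp$. Let $P$ be the orthogonal projection of $\R^n$ on the span of the indicator vectors of the optimal clusters of $X$. Since $P$ has rank at most $k$,
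\begin{align*}
\Delta(X,k)&=\norm{(I-P)A_1}_F^2+\norm{A_2}_F^2-\norm{PA_2}_F^2\\
&\ge\Delta(Y,k)+\norm{A_2}_F^2-k\lambda_{h+1}.
\end{align*}
A $k$-clustering of $Y$ is an approximation of $A_1$ of rank at most $k$, so $\Delta(Y,k)\ge\lambda_{k+1}+\dots+\lambda_h\ge(h-k)\lambda_{h+1}$. Therefore
\[
\Phi(S,X)=\Phi(S,Y)+\norm{A_2}_F^2\le\Delta(Y,k)-k\lambda_{h+1}+\norm{A_2}_F^2\le\Delta(X,k).\qedhere
\]
\end{proof}

Next we count the centers needed to lower the cost of one cluster by a small fraction.

\begin{lemma}[Random fan]\label{lem:fan}
Fix $0<\eta\le1/20$ and put $\alpha=\eta+9\eta^2$. Given $c\in\R^h$, $h\ge2$, and $Z\subseteq\R^h$ with at most $n$ points, one can find a set $S$ of size $O(h(1-\alpha)^{-h/2}\log n)$ with
\[
\Phi(S,Z)\le(1-\eta-5\eta^2)\cdot\Phi(\{c\},Z),
\]
in expected time polynomial in $n$ and the size bound.
\end{lemma}

\begin{proof}
Assume $c=0$ and $T\equiv\Phi(\{0\},Z)>0$. Let $\omega_h$ be the volume of the unit ball of $\R^h$, so that $\omega_h\le2\omega_{h-1}$ and the unit sphere has area $h\omega_h$. Each of the two caps on which $u_1^2\ge\alpha$ has area at least that of its base, which is $\omega_{h-1}(1-\alpha)^{(h-1)/2}$. So for a uniform unit vector $u$ and any $z$,
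\[
\Pr\left[\ip{z}{u}^2\ge\alpha\norm z^2\right]\ge(1-\alpha)^{h/2}/h .
\]
Draw a set $F$ of $\lceil h(1-\alpha)^{-h/2}\log(2/\eta)\rceil$ independent uniform unit vectors, and put $t_z=\max_{u\in F}|\ip zu|$. Each $z$ has $t_z^2<\alpha\norm z^2$ with probability at most $\eta/2$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eqn:fan}
\sum_{z\in Z}t_z^2\ge\alpha(1-\eta)T .
\end{equation}
Redraw $F$ until this holds.

Let $\rho_j=(1-\eta)^j\sqrt T$, and let $j_0=O(\log n)$ be the first index with $\rho_{j_0}^2\le\eta^2T/n$. Take
\[
S=\{0\}\cup\{\pm\rho_ju: u\in F,\ 0\le j\le j_0\}.
\]
If $t_z\ge\rho_{j_0}$, some $\rho_j$ lies in $[(1-\eta)t_z,t_z]$, and $z$ costs at most $\norm z^2-t_z^2+\eta^2t_z^2$. Otherwise $z$ costs at most $\norm z^2\le\norm z^2-t_z^2+\eta^2T/n$. Summing and using (\ref{eqn:fan}),
\[
\Phi(S,Z)\le\left(1-(1-2\eta)\alpha+\eta^2\right)T .
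\]
Finally, $(1-2\eta)\alpha=\eta+7\eta^2-18\eta^3\ge\eta+6\eta^2$.
\end{proof}

We also use the following result of Hsu and Telgarsky \cite{HT}, whose greedy procedure we start from the constant-factor solution of \cite{KMNPSW}: for every fixed $\zeta>0$, one can compute in polynomial time $O(k)$ centers of cost at most $(1+\zeta)\Delta(Y,k)$. Here is the algorithm, with $\eta=\min\{1/20,\delta/7\}$ and $h=\lceil k/\eta\rceil$. We append zero coordinates if necessary so that $d>h$.

\begin{framed}
\noindent{\tt MatchCost($X,k$)}\\
\hspace*{0.1in} - If $k>2\log n$, return($X$)\\
\hspace*{0.1in} - Let $Y$ be the projection of $X$ on the space $H$ of Lemma~\ref{lem:proj}\\
\hspace*{0.1in} - Find $C\subseteq H$ with $|C|=O(k)$ and $\Phi(C,Y)\le(1+\eta^2)\Delta(Y,k)$\\
\hspace*{0.1in} - For each $c\in C$, apply Lemma~\ref{lem:fan} in $H$ to the cluster of $c$, obtaining $S_c$\\
\hspace*{0.1in} - return($S=\cup_{c\in C}S_c$)
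\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $k>2\log n$, the output has cost $0$ and size $n<e^{k/2}$. Otherwise,
\[
\Phi(S,Y)\le(1-\eta-5\eta^2)(1+\eta^2)\Delta(Y,k)\le(1-\eta-4\eta^2)\Delta(Y,k).
\]
Since $\frac k{h-k}\le\frac{\eta}{1-\eta}\le\eta+2\eta^2$, Lemma~\ref{lem:proj} gives $\Phi(S,X)\le\Delta(X,k)$. Also $-\log(1-\alpha)\le\alpha+\alpha^2\le\eta+12\eta^2$, so
\[
|S|=O\left(k^2e^{(1/2+6\eta)k}\log n\right)=O\left(e^{(1/2+\delta)k}\log n\right).
\]
As $k\le2\log n$, this size and the expected running time are polynomial.
\end{proof}

\section{Lower Bound for Euclidean $k$-means}\label{sec:lower}

We turn a formula into a subspace of matrices, the subspace into a random vector, and the random vector into a dataset. The first step is a real, rational version of the theorem of \cite{HM}, proved in Appendix~\ref{sec:appen}. We write $P_W$ for the orthogonal projection on $W$. Tensors carry the Euclidean norm.

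\begin{lemma}[Rank-one matrices in a subspace]\label{lem:bss}
Given a 3-SAT formula $\varphi$ with $N$ clauses and an integer $t\ge1$, one can compute in time $\poly(D)$ a rational basis of a subspace $W\subseteq\R^D\otimes\R^D$, where $\log D\le t\sqrt N\polylog N$, such that:
\begin{enumerate}
\item if $\varphi$ is satisfiable, then $a\otimes a\in W$ for some unit vector $a$;
\item otherwise, $\norm{P_W(u\otimes v)}\le2^{-t}$ for all unit vectors $u,v$.
\end{enumerate}
\end{lemma}

\subsection{From a subspace to a random vector}

Let $g$ be a standard Gaussian vector in $\R^D$ and let $H_m$ be the monic Hermite polynomial of degree $m$. Let $\mathbf H_m(g)\in(\R^D)^{\otimes m}$ be the tensor whose entry at an index tuple containing each $i$ exactly $\nu_i$ times is $\prod_iH_{\nu_i}(g_i)$. Put $I_m(f)=\ip{\mathbf H_m(g)}{f}$. This depends only on the symmetrization of $f$, and $I_m(a^{\otimes m})=H_m(\ip ag)$ for unit $a$.

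We use four standard facts \cite{NP,OD}. In them $f,f'$ are symmetric tensors of orders $m,\ell$, the tensor $f\otimes_jf'$ is their contraction along $j$ indices, and $\norm{\cdot}_s$ is the $L^s$ norm of a random variable.
\begin{enumerate}
\item[(a)] $\E[I_m(f)I_\ell(f')]$ equals $m!\ip f{f'}$ if $m=\ell$, and $0$ otherwise.
\item[(b)] $I_m(f)I_\ell(f')=\sum_{j=0}^{\min(m,\ell)}j!\binom mj\binom\ell jI_{m+\ell-2j}(f\otimes_jf')$.
\item[(c)] $\partial_iI_m(f)=mI_{m-1}(f(i,\cdot))$, and $m\E[I_m(f)P]=\E\ip{\nabla I_m(f)}{\nabla P}$ for every polynomial $P$.
\item[(d)] $\norm P_s\le(s-1)^{m/2}\norm P_2$ for $s\ge2$ and every polynomial $P$ of degree at most $m$ in independent standard Gaussians.
\end{enumerate}

Fix an integer $q\ge2$. Let $V_m$ be the space of symmetric tensors in $W\otimes(\R^D)^{\otimes(m-2)}$, and define
\[
V=\bigoplus_{m=2}^qV_m,\qquad \xi=\left(\frac{P_{V_m}\mathbf H_m(g)}{\sqrt{m!}}\right)_{m=2}^q\in V .
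\]
For $f=(f_m)\in V$ we have $\ip\xi f=\sum_mI_m(f_m)/\sqrt{m!}$. By (a), $\xi$ has mean zero and identity covariance on $V$, whether or not $\varphi$ is satisfiable. The next two lemmas separate the cases. In the first, some marginal of $\xi$ is close to the indicator of a rare event. In the second, every marginal has at most Gaussian moments, up to a constant factor.

\begin{lemma}[A rare cluster]\label{lem:yes}
Let $0<\eta\le1/5$ and $\tau\ge1$, and let $p$ be the probability that a standard Gaussian exceeds $\tau$. Assume $5\tau^2p\le\eta^2$ and $q\ge4\tau^2/\eta^4$. If $\varphi$ is satisfiable, there are an event $\mathcal A$ of probability $p$ and a vector $f\in V$ with
\[
\E\left[\ip\xi f\mathbf 1_{\mathcal A}\right]=\norm f^2\ge(1-\eta)p .
\]
Moreover, $\dim V\ge q-1$.
\end{lemma}

\begin{proof}
Let $a\otimes a\in W$ with $\norm a=1$, and put $z=\ip ag$ and $\mathcal A=\{z>\tau\}$. We have $a^{\otimes m}\in V_m$ for every $m$. Hence $\dim V\ge q-1$, and there is $f\in V$ such that $\ip\xi f$ is the part of the Hermite expansion of $\mathbf 1_{\mathcal A}$ in degrees $2,\dots,q$. The claimed equality follows from orthogonality. It remains to bound the weight of the other degrees.

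Let $\phi$ be the Gaussian density. Mills' inequality gives $\phi(\tau)\le2\tau p$. Degrees $0$ and $1$ have total weight $p^2+\phi(\tau)^2\le5\tau^2p^2\le\eta^2p$.

For high degrees, let $w=\eta^2/(2\tau)$ and $\chi(z)=\min\{1,(z-\tau)_+/w\}$. The interval $(\tau,\tau+w)$ has probability at most $w\phi(\tau)\le\eta^2p$. Thus $\norm{\mathbf 1_{\mathcal A}-\chi}_2^2\le\eta^2p$ and $\norm{\chi'}_2^2\le\eta^2p/w^2\le\eta^2pq$. The orthonormal Hermite coefficients of $\chi$ satisfy $\sum_mm\hat\chi_m^2=\norm{\chi'}_2^2$, so $\chi$ has weight at most $\eta^2p$ above degree $q$. By the triangle inequality, $\mathbf 1_{\mathcal A}$ has weight at most $4\eta^2p$ there. Hence $\norm f^2\ge(1-5\eta^2)p\ge(1-\eta)p$.
\end{proof}

\begin{lemma}[Gaussian moments]\label{lem:no}
Let $s\ge2$ be an integer with $2^{-t}\le(sq)^{-6q}$, and let $\varphi$ be unsatisfiable. Let $Z=\sum_i\ip{\xi_i}{f^{(i)}}$ be a finite sum, where the $\xi_i$ are independent copies of $\xi$, $f^{(i)}\in V$, and $\sum_i\norm{f^{(i)}}^2=1$. Then $\E Z^{2s}\le3(2s/e)^s$.
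\end{lemma}

\begin{proof}
We first bound contractions. Let $f_m\in V_m$ and $1\le j<m$, and let $u,v$ be unit tensors of orders $j$ and $m-j$. Write $u_\alpha,v_\beta\in\R^D$ for their slices, where $\alpha$ and $\beta$ fix all indices but the first. Every slice $f_m(\cdot,\cdot,\alpha,\beta)$ lies in $W$. By the symmetry of $f_m$, Lemma~\ref{lem:bss} and Cauchy--Schwarz,
\begin{align*}
\ip{f_m}{u\otimes v}&=\sum_{\alpha,\beta}\ip{f_m(\cdot,\cdot,\alpha,\beta)}{u_\alpha\otimes v_\beta}\\
&\le2^{-t}\sum_{\alpha,\beta}\norm{f_m(\cdot,\cdot,\alpha,\beta)}\,\norm{u_\alpha}\,\norm{v_\beta}\le2^{-t}\norm{f_m}.
\end{align*}
So $f_m$, viewed as a $D^j\times D^{m-j}$ matrix, has operator norm at most $2^{-t}\norm{f_m}$. A contraction is a matrix product. Therefore, for $f\in V$ and $1\le j\le\min(m,\ell)$,
\begin{equation}\label{eqn:contract}
\norm{f_m\otimes_jf_\ell}\le2^{-t}\norm f^2\qquad\text{unless }j=m=\ell .
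\end{equation}

Now put $F=\ip\xi f$, $\tilde F=\sum_mI_m(f_m)/(m\sqrt{m!})$ and $\Gamma_f=\ip{\nabla F}{\nabla\tilde F}$. By (c) and (b),
\[
\Gamma_f=\sum_{m,\ell=2}^q\ \sum_{j=1}^{\min(m,\ell)}\frac{m\,(j-1)!}{\sqrt{m!\,\ell!}}\binom{m-1}{j-1}\binom{\ell-1}{j-1}I_{m+\ell-2j}(f_m\otimes_jf_\ell).
\]
The terms with $j=m=\ell$ add up to $\norm f^2$. There are at most $q^3$ other terms. Each has coefficient at most $q4^q$, and by (a) and (\ref{eqn:contract}) its last factor has $L^2$ norm at most $(2q)^q2^{-t}\norm f^2$. Since $q^4(8q)^q\le q^{6q}$ and $\Gamma_f$ has degree at most $2q$, fact (d) gives
\[
\bigl\lVert\Gamma_f-\norm f^2\bigr\rVert_s\le s^qq^{6q}2^{-t}\norm f^2\le\frac{\norm f^2}{4s^2}.
\]
Let $\Gamma=\sum_i\Gamma_{f^{(i)}}$, where the $i$th term is evaluated on the Gaussian vector behind $\xi_i$. Then $\norm{\Gamma-1}_s\le1/(4s^2)$.

Put $\mu_j=\E Z^{2j}$, and note that $\mu_j\ge1$ because $\mu_1=1$. For $1\le j\le s$, apply the second identity in (c) to each summand of $Z$, with $P=Z^{2j-1}$, and then use H\"older's inequality:
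\begin{align*}
\mu_j=(2j-1)\E\left[\Gamma Z^{2j-2}\right]&\le(2j-1)\left(\mu_{j-1}+\norm{\Gamma-1}_j\,\mu_j^{1-1/j}\right)\\
&\le(2j-1)\mu_{j-1}+\frac{\mu_j}{2s}.
\end{align*}
Hence $\mu_s\le(1-\frac1{2s})^{-s}(2s-1)!!\le2\,(2s-1)!!$. Stirling's formula gives $(2s-1)!!\le\sqrt2\,(2s/e)^s$, and the lemma follows.
\end{proof}

\subsection{From a random vector to a dataset}

We now fix the parameters. We may assume that $\delta$ is rational. Given $\varphi$ with $N$ clauses, let
\begin{gather*}
n=2^{\lceil N^{0.99}\rceil},\qquad J=\lceil N^{0.2}\rceil,\qquad \eta=\delta/100,\qquad \kappa=k(n)-1,\\
\tau=2\sqrt J,\qquad q=\lceil16J/\eta^4\rceil,\\
\theta=(1-10\eta)\kappa,\qquad s=\lceil\theta/2\rceil+1,\qquad t=\lceil6q\log_2(sq)\rceil .
\end{gather*}
Asymptotic notation refers to $N\to\infty$ with $\delta$ fixed. We have $p\le e^{-2J}$ and $k=O(N)$. So for large $N$, Lemmas~\ref{lem:yes} and~\ref{lem:no} apply, and
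\begin{equation}\label{eqn:rare}
4^{J+1}kp\le\eta .
\end{equation}

A data point $x$ is generated as follows. Choose $r=4^j$ with probability $4^{-j}$, for $j=1,\dots,J$, and $r=0$ with the remaining probability. Note that $\E r=J$. Take independent copies $\xi_{b,i}$ of $\xi$ and set
\[
x=\left(\sum_{i=1}^r\xi_{1,i},\ \dots,\ \sum_{i=1}^r\xi_{\kappa,i}\right)\in V^\kappa\subseteq\R^d,\qquad d=\kappa\sum_{m=2}^qD^m .
\]
Since $q=O(J)$ and $t=O(J\log N)$, we have $\log d\le N^{0.9}\polylog N$, and so $d=n^{o(1)}$. The amount that $x$ saves by using a center $c$ in place of the origin is
\[
G(x,c)\equiv\norm x^2-\norm{x-c}^2=2\ip xc-\norm c^2 .
\]

\begin{lemma}[Expected savings]\label{lem:pop}
The following holds for large $N$.
\begin{enumerate}
\item If $\varphi$ is satisfiable, there is a set $C$ of $k$ centers, containing the origin, with $\E\max_{c\in C}G(x,c)\ge(1-3\eta)\kappa J$.
\item Otherwise, $\E\,(G(x,c)-\theta r)_+\le\eta J/(6K)$ for every $c\in\R^d$.
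\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, take $f$ and $\mathcal A$ from Lemma~\ref{lem:yes}. Let $c_b$ equal $f/p$ in block $b$ and zero elsewhere, and let $C=\{0,c_1,\dots,c_\kappa\}$. Condition on $r$. Let $\mathcal B_{b,i}$ be the event that $\mathcal A$ occurs for $\xi_{b,i}$ and for none of the other $\kappa r-1$ copies. These $\kappa r$ events are disjoint, and by (\ref{eqn:rare}) each has probability at least $(1-\eta)p$. The mean of $\ip\xi f$ is $\norm f^2/p$ given $\mathcal A$, and $-\norm f^2/(1-p)$ given its complement. Using (\ref{eqn:rare}) again,
\[
\E\left[G(x,c_b)\mid r,\mathcal B_{b,i}\right]=\frac{\norm f^2}{p^2}\left(1-\frac{2p(r-1)}{1-p}\right)\ge\frac{(1-\eta)^2}{p}.
\]
Assign $x$ to $c_b$ on $\mathcal B_{b,i}$, and to the origin if none of these events occurs. The expected saving is at least $(1-\eta)^3\kappa\,\E r\ge(1-3\eta)\kappa J$.

For the second part, projecting $c$ on $V^\kappa$ cannot decrease $G(x,c)$, so assume $0\ne c\in V^\kappa$. The case $r=0$ contributes nothing. Given $r=4^j$, we have $\ip xc=2^j\norm c\,Z$ with $Z$ as in Lemma~\ref{lem:no}. Put
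\[
u=2^{-j}\norm c,\qquad v_j=\frac{u}{2\sqrt\theta},\qquad y=\frac{u^2+\theta}{2u}\ge\sqrt\theta\cdot\max\{1,v_j\}.
\]
Then $G(x,c)-\theta r=4^j\cdot2u(Z-y)$. Since $\Pr[r=4^j]=4^{-j}$, this value of $r$ contributes
\[
2u\,\E(Z-y)_+\le\frac{2u\,\E Z^{2s}}{y^{2s-1}}\le12\,\theta\left(\frac{2s}{e\theta}\right)^s\min\{v_j,1/v_j\}.
\]
The $v_j$ form a geometric progression with ratio $1/2$, so the minima add up to at most $4$. Also $\theta\le2s\le\theta+4$ and $\theta\ge0.9$, which give $(2s/\theta)^s\le e^{4s/\theta}\le e^{11}$. Therefore
\[
\E\,(G(x,c)-\theta r)_+\le48e^{11}\,\theta e^{-\theta/2}.
\]
Finally,
\[
K\theta e^{-\theta/2}=O\left(ke^{-(\delta-5\eta)k}(\log n)^{1/5}\right)=O(N^{0.198})=o(J).\qedhere
\]
\end{proof}

Let $X$ consist of $n$ independent copies of $x$, and put
\[
B=\sum_{x\in X}\norm x^2-(1-5\eta)\kappa Jn .
\]

\begin{lemma}[Sampling]\label{lem:sample}
The following holds with probability $1-o(1)$. If $\varphi$ is satisfiable, then $\Delta(X,k)\le B-\eta n$ and $B\ge(1-o(1))\Delta(X,1)$. Otherwise, $\Delta(X,K)\ge B+\eta n$. In both cases all points have norm at most $R\equiv4^J\sqrt d\,(q+\log n)^q=n^{o(1)}$.
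\end{lemma}

\begin{proof}
At most $n^2$ scalar Gaussians are drawn, so with probability $1-o(1)$ all of them have absolute value at most $\log n$. As $|H_m(z)|\le(|z|+m)^m$, all points then have norm at most $R$. Write $\hat\E$ for the average over the sample. For any set $C$,
\begin{equation}\label{eqn:cost}
\Phi(C,X)=B+n\left((1-5\eta)\kappa J-\hat\E\max_{c\in C}G(x,c)\right).
\end{equation}

Suppose $\varphi$ is satisfiable, and take $C$ from Lemma~\ref{lem:pop}. Given $r$, each coordinate of $x$ is a polynomial of degree at most $q$ with second moment at most $4^J$. By (d), $\E\norm x^4\le d^29^q16^J=n^{o(1)}$. We have $0\le\max_{c\in C}G(x,c)\le\norm x^2$ and $\E\norm x^2=\kappa J\dim V\ge(q-1)\kappa J$. By Chebyshev's inequality, with probability $1-o(1)$,
\[
\hat\E\max_{c\in C}G(x,c)\ge(1-4\eta)\kappa J\qquad\text{and}\qquad\hat\E\norm x^2\ge(q-2)\kappa J .
\]
The first bound and (\ref{eqn:cost}) give $\Delta(X,k)\le B-\eta n$. The second gives $B\ge(1-\frac1{q-2})\sum_x\norm x^2\ge(1-o(1))\Delta(X,1)$.

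Suppose $\varphi$ is unsatisfiable, and let $\psi_c=(G(x,c)-\theta r)_+\mathbf 1_{\norm x\le R}$. This variable lies in $[0,R^2]$ and has mean at most $\eta J/(6K)$. Since $k\le2\log n$, we have $K\le n^{1-2\delta+o(1)}$. For fixed $c$ and large $N$, the Chernoff bound gives
\[
\Pr\left[\hat\E\psi_c\ge\eta J/K\right]\le2^{-\eta Jn/(KR^2)}\le2^{-n^\delta}.
\]
If $\norm c>2R$, then $\psi_c=0$. On the ball of radius $2R$, the map $c\mapsto\psi_c$ is $6R$-Lipschitz, and this ball has an $\eta/(6RK)$-covering set of size at most $(1+24R^2K/\eta)^d=\exp(n^{o(1)})$. By a union bound, with probability $1-o(1)$ we have $\hat\E\psi_c\le2\eta J/K$ for all $c\in\R^d$ at once. By Chebyshev's inequality we may also assume $\hat\E r\le(1+\eta)J$. Then every set $C$ of at most $K$ centers satisfies
\[
\hat\E\max_{c\in C}G(x,c)\le\theta\,\hat\E r+\sum_{c\in C}\hat\E\psi_c\le(1+\eta)\theta J+2\eta J\le(1-7\eta)\kappa J .
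\]
By (\ref{eqn:cost}), $\Delta(X,K)\ge B+\eta n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The projections $P_{V_m}$ are rational and can be computed in time $\poly(d)$. By generating the Gaussians and the square roots to polynomially many bits, we obtain in time $\poly(n)$ rational points that, with probability $1-o(1)$, are each within distance $1/n$ of the corresponding point of $X$. Such a perturbation changes $(\sum_x\norm x^2)^{1/2}$ and each $\Delta(X,j)^{1/2}$ by at most $n^{-1/2}$. These numbers are at most $R\sqrt n$, so $B$ and each $\Delta(X,j)$ change by $O(R)=o(n)$. The conclusions of Lemma~\ref{lem:sample} about costs therefore hold for the rational dataset, with $\eta n/2$ in place of $\eta n$.

A polynomial-time distinguisher would thus decide $\varphi$ with bounded error in time $\poly(n)=2^{O(N^{0.99})}$, contrary to the randomized ETH. An algorithm that finds $K$ centers of cost at most $\Delta(X,k)$ gives a distinguisher, since we can compare their cost with $B$.
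\end{proof}

\section{Movement-based Coresets for $k$-means}\label{sec:coresets}

To pass from a threshold $B$ to a fixed ratio $\veps$, we add a few distant points to the dataset.

\begin{proof}[Proof of Theorem~\ref{thm:coreset}]
For the first part, run {\tt MatchCost($X,j$)} for $j=1,2,\dots$ and return the first output of cost at most $\veps\cdot\Delta(X,k)$. By Theorem~\ref{thm:upper}, this happens for some $j\le L$.

For the second part, build the rational instance $(X,B)$ of Section~\ref{sec:lower} from a formula $\varphi$, with $\delta/3$ in place of $\delta$ and with $k'=\lfloor2\log n\rfloor$ in place of $k$. For large $N$ we have $K\ge(n+k)^{1-\delta}$. Assume that the conclusions of Lemma~\ref{lem:sample} hold. If $B<\veps\cdot\Delta(X,1)$, then $\varphi$ is unsatisfiable and we stop. Otherwise, let $\bar x$ be the centroid of $X$ and choose a rational point $z$ with
\[
\Delta(X\cup\{z\},1)=\Delta(X,1)+\frac n{n+1}\norm{z-\bar x}^2\in\left[\frac B\veps,\frac B\veps+1\right].
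\]
Add $k-1$ further points, each at squared distance more than $2(B/\veps+1)$ from all other points, and call the resulting set of $n+k$ points $X'$. A cluster containing one of these $k-1$ points and any other point costs more than $B/\veps+1$. So they are singletons in an optimal $k$-clustering, and $B\le\veps\cdot\Delta(X',k)\le B+1$.

If $\varphi$ is satisfiable, then $\Delta(X',k'+k)\le\Delta(X,k')\le B$, and so $L(X',k,\veps)\le k'+k\le3\log|X'|$. If not, then $\Delta(X',K)\ge\Delta(X,K)>B+1$, and so $L(X',k,\veps)>K\ge|X'|^{1-\delta}$. Telling these cases apart in polynomial time would decide $\varphi$ in time $2^{O(N^{0.99})}$.
\end{proof}

\appendix
\section{Rank-one Matrices in a Subspace}\label{sec:appen}

We prove Lemma~\ref{lem:bss}. The argument is that of \cite{HM}, with a birthday test in the style of \cite{ABDFS,CD}. We give it in full because we need a real subspace with a rational basis. Three known results are used.

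\begin{enumerate}
\item \emph{Near-linear PCP, with degree reduction} \cite{Dinur}. A formula $\varphi$ with $N$ clauses can be turned in polynomial time into a loopless constraint graph of bounded degree on $M\le N\polylog N$ vertices, over an alphabet $\Sigma$ of constant size $\sigma$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise every labeling violates $\Omega(M)$ edges, and hence a matching of $\Omega(M)$ edges.

\item \emph{Banach's theorem} \cite{Banach}. On a finite-dimensional Hilbert space, the largest modulus of a symmetric multilinear form at unit vectors is attained with all arguments equal.

\item \emph{The product test.} Let $\mathcal E=(\Cx^\Lambda)^{\otimes m}$ for a finite set $\Lambda$. Let $\Pi$ be the orthogonal projection on those vectors of $\mathcal E\otimes\mathcal E$ that, for every $i$, are invariant under exchanging the $i$th factors of the two copies. If a unit vector $T\in\mathcal E$ has $|\ip T{\psi_1\otimes\dots\otimes\psi_m}|^2\le\omega$ for all unit $\psi_i$, then $\norm{\Pi(T\otimes T)}^2\le(2+\omega^2)/3$ \cite[Theorem~15]{SW}. For unit $T,T'$ we also have $\norm{\Pi(T\otimes T')}^2=2^{-m}\sum_{S\subseteq[m]}\tr(\rho_S\rho'_S)$, where $\rho_S,\rho'_S$ are their reduced density matrices on $S$ \cite[Lemma~2]{HM}. By Cauchy--Schwarz, this is at most $\norm{\Pi(T\otimes T)}\,\norm{\Pi(T'\otimes T')}$.
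\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:bss}]
Let $\Lambda=[M]\times\Sigma$. Two elements of $\Lambda$ \emph{conflict} if they give different labels to one vertex or violate an edge. Let $U$ consist of the $\psi\in\Cx^\Lambda$ for which $\sum_\ell\psi(v,\ell)$ does not depend on $v$. Let $m=\lceil C_0\sqrt M\rceil$ for a large constant $C_0$, and let $Q\subseteq\mathcal E$ be the space of symmetric tensors in $U^{\otimes m}$ that vanish at every tuple containing a conflict. Put
\[
A=(P_Q\otimes P_Q)\,\Pi\,(P_Q\otimes P_Q).
\]
The equations defining $Q$ have integer coefficients, so $A$ is a rational symmetric matrix, and $0\preceq A\preceq I$. View $A^{\otimes5t}$ as acting on $\mathcal E^{\otimes5t}\otimes\mathcal E^{\otimes5t}$, and let $W$ be its space of real fixed vectors. Then $D=(\sigma M)^{5tm}$, and a rational basis of $W$ is found by Gaussian elimination.

If $(\ell_v)$ is a satisfying labeling, take $\psi=M^{-1/2}\sum_ve_{(v,\ell_v)}$. Then $\psi^{\otimes m}\in Q$, and $a=\psi^{\otimes5tm}$ satisfies $a\otimes a\in W$. From now on let $\varphi$ be unsatisfiable.

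\medskip\noindent\emph{Unit vectors in $U$ have heavy conflicts.}
Let $\psi\in U$ be a unit vector. We find at most $M$ disjoint conflicting pairs with $\sum_iw_i=\Omega(1)$, where $w_i$ is the smaller value of $|\psi|^2$ on the $i$th pair. Let $b=|\sum_\ell\psi(v,\ell)|$, and let $a_v=\max_\ell|\psi(v,\ell)|$ be attained at $\ell_v$. Then $a_v\ge b/\sigma$ and $\sum_va_v^2\ge1/\sigma$.

If $b^2\ge1/(8\sigma M)$, use the matching violated by $(\ell_v)$. It gives $\Omega(M)$ pairs, each with $w_i\ge1/(8\sigma^3M)$. Otherwise, the vertices with $a_v>2b$ contribute at least $1/(2\sigma)$ to $\sum_va_v^2$. Each of them has a second label at which $|\psi|\ge(a_v-b)/\sigma\ge a_v/(2\sigma)$. Pairing that label with $\ell_v$ gives $\sum_iw_i\ge1/(8\sigma^3)$. In both cases, Cauchy--Schwarz yields $\sum_iw_i^2=\Omega(1/M)$.

\medskip\noindent\emph{The space $Q$ is far from product vectors.}
Draw a Poisson number of samples, with mean $m/2$, from the distribution $|\psi|^2$. They are free of conflicts with probability at most
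\[
\prod_i\left(1-(1-e^{-mw_i/2})^2\right).
\]
If some $mw_i/2\ge3$, this is at most $2e^{-3}<1/4$. Otherwise, using $1-e^{-y}\ge y/4$ on $[0,3]$, it is at most $\exp(-m^2\sum_iw_i^2/64)$, which is at most $1/4$ for large $C_0$. The Poisson number is at most $m$ with probability at least $1/2$. So exactly $m$ samples are free of conflicts with probability at most $1/2$.

By Cauchy--Schwarz, every unit $T\in Q$ therefore has $|\ip T{\psi^{\otimes m}}|^2\le1/2$. Banach's theorem extends this bound to all products of unit vectors of $U$. Since $T\in U^{\otimes m}$, it then holds for all products of unit vectors of $\Cx^\Lambda$.

\medskip\noindent\emph{Amplification.}
For a positive semidefinite operator $A'$ on a space $\mathcal E'\otimes\mathcal E'$, let $\sep(A')$ be the maximum of $\ip{u\otimes v}{A'(u\otimes v)}$ over unit $u,v\in\mathcal E'$. The product test with $\omega=1/2$ gives $\sep(A)\le3/4$. Tensoring an operator with the identity on an extra factor on each side does not change $\sep$, as one sees by expanding $u$ and $v$ in a basis of that factor.

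The projection on the symmetric subspace of $\Cx^\Lambda\otimes\Cx^\Lambda$ is a positive multiple of the average of $zz^*\otimes zz^*$ over unit vectors $z$. Hence $\Pi$, and with it $A$, is a sum of tensor products of positive semidefinite operators on $\mathcal E$. Write $A=\sum_i\alpha_i\otimes\beta_i$ in this way. For unit $u,v\in\mathcal E\otimes\mathcal E'$, put $u_i=(\alpha_i^{1/2}\otimes I)u$ and $v_i=(\beta_i^{1/2}\otimes I)v$. Then
\begin{align*}
\ip{u\otimes v}{(A\otimes A')(u\otimes v)}&=\sum_i\ip{u_i\otimes v_i}{(I\otimes A')(u_i\otimes v_i)}\\
&\le\sep(A')\sum_i\norm{u_i}^2\norm{v_i}^2\\
&=\sep(A')\,\ip{u\otimes v}{(A\otimes I)(u\otimes v)}\le\sep(A')\sep(A).
\end{align*}
By induction, $\sep(A^{\otimes5t})\le(3/4)^{5t}\le4^{-t}$. Since $P_W\preceq A^{\otimes5t}$, we get $\norm{P_W(u\otimes v)}\le2^{-t}$ for all unit $u,v$.
\end{proof}

\end{document}
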